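# Lower Bounds for Approximating the Subset-Sums Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

The *subset-sums ratio* problem asks for two disjoint sets of given numbers whose sums have a ratio as close to 1 as possible. It has a fully polynomial-time approximation scheme (FPTAS), as does its extension to any fixed number $k$ of sets. We show how far these schemes can be improved. Let $\sigma$ be the infimum of all $s$ such that Subset Sum on $N$ numbers has a randomized algorithm with running time $2^{sN}$, up to polynomial factors. For two sets, the best exponent of $1/\epsilon$ in a randomized FPTAS lies between $\sigma/2$ and $6\sigma$. Hence a polynomial dependence on $1/\epsilon$ is necessary if and only if Subset Sum requires exponential time, which answers a question of Bringmann [SODA 2024]. For $k$ sets, the exponent is $\Omega(\sigma\sqrt k)$. For $k=\lceil\epsilon^{-\alpha}\rceil$ sets, assuming the Satisfiability Hypothesis, the best deterministic running time is $2^{(1/\epsilon)^{\min\{\alpha,1\}\pm o(1)}}$ times a polynomial.

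## 1 Introduction

This paper is about the following problem.

**$k$-subset-sums ratio problem** The input is a list of positive integers $a_1\le\dots\le a_n$, where $n\ge k\ge2$. A solution consists of disjoint nonempty sets $S_1,\dots,S_k\subseteq\{1,\dots,n\}$. Its ratio, which is to be minimized, is

$$\frac{\max_j\sum_{i\in S_j}a_i}{\min_j\sum_{i\in S_j}a_i}.$$

The case $k=2$ is the subset-sums ratio problem of Woeginger and Yu [1]. Bazgan et al. [2] found its first FPTAS. Nanongkai [3] obtained a much simpler one by prescribing the largest element of each set. He asked whether the running time can be improved, and whether the technique extends to variations such as the one with $k$ sets [4]. Both questions have led to algorithms. For two sets, the time was reduced to $O(n^4/\epsilon)$ by Melissinos and Pagourtzis [5] and to $O(n/\epsilon^{0.9386})$ by Bringmann [6]. For fixed $k$, Kanellopoulos et al. [7] achieved $O(n^{2k}/\epsilon^{k-1})$.

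Much less is known about where this progress must stop. Bringmann asked whether time $O(n/\epsilon^c)$ can be conditionally ruled out for some $c>0$, and what the optimal $c$ is. For more sets, we know of no lower bound beyond the NP-hardness results in [4].

We compare these problems with the exact solution of Subset Sum. Write $|I|$ for the input length in bits, and let randomized algorithms err with probability at most $1/3$. Logarithms are binary.

**The exponents** Let $c_k$ be the infimum of all $c\ge 0$ such that the $k$-subset-sums ratio problem has a randomized $(1+\epsilon)$-approximation scheme with running time $\epsilon^{-c}\,\mathrm{poly}(|I|)$. Let $\sigma$ be the infimum of all $s\ge0$ such that Subset Sum on $N$ numbers has a randomized algorithm with running time $2^{sN}\mathrm{poly}(|I|)$.

Thus $c_2\le0.9386$ and $c_k\le k-1$. The best bound on $\sigma$ that we know of is $\sigma\le0.49$ [8].

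**Theorem 1.** $\sigma/2\le c_2\le6\sigma$.

This gives the lower bound Bringmann asked for under the assumption $\sigma>0$, and shows that this assumption is necessary for $c_2>0$. The bound is also explicit: an FPTAS with exponent below $0.245$ would improve on [8]. Next, if the exponent is positive, then it has to grow with the number of sets.

**Theorem 2.** *There is an absolute constant $C$ such that $c_k\ge\sigma\sqrt k/C$ for all $k\ge2$.*

When $k$ grows polynomially in $1/\epsilon$, we get nearly matching bounds. The *Satisfiability Hypothesis* (SH) [9] states that for no $\gamma>0$ can 3-SAT with $M$ clauses be decided in deterministic time $2^{O(M^{1-\gamma})}$. Following [10], we use it in place of the Exponential Time Hypothesis, which we never assume.

**Theorem 3.** *Let $k$ be part of the input and let $\epsilon\le1/2$.*

*(a) Assume SH. For any rational $\alpha>0$ and any $0<\beta<\min\{\alpha,1\}$, no deterministic $(1+\epsilon)$-approximation scheme runs in time $2^{O(\epsilon^{-\beta})}\mathrm{poly}(|I|)$ on all inputs with $k=\lceil\epsilon^{-\alpha}\rceil$.*

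*(b) There is a deterministic $(1+\epsilon)$-approximation scheme with running time*

$$2^{O(\min\{k\log(1/\epsilon),\ \epsilon^{-1}\log^2(1/\epsilon)\})}\,\mathrm{poly}(|I|).$$

The closest earlier lower bounds are those for bin packing and makespan scheduling, by Jansen et al. [11], Chen et al. [12], and Bringmann et al. [13]. In those problems every item must be used and the target sum is known. Here neither holds, so a reduction fails as soon as *any* $k$ disjoint nonempty sets happen to have nearly equal sums. Excluding such accidents costs precision, and the precision determines the lower bound.

We give two inexpensive ways of excluding them. For two sets, a reduction in the style of [1] can do it with several extra bits per number, which yields a smaller multiple of $\sigma$. We need only one extra bit, because the ratio measures errors relative to the sets that are chosen (cf. Section 2). For $k$ sets, we need only *a constant number of bits per $k$ items* (cf. Section 3). The algorithm of Theorem 3(b) uses standard techniques (cf. Section 4).

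## 2 Two Sets

We prove Theorem 1 through four lemmas, two for each inequality. A Subset Sum instance consists of nonnegative integers $b_1,\dots,b_N$ and a target $t$. It has *width* $w$ if $t+\sum_ib_i<2^w$. The first lemma is standard (see, e.g., [14]).

**Lemma 4.** *In randomized polynomial time, a Subset Sum instance $I$ on $N$ numbers reduces to $N$ instances on $N$ numbers of width $N+O(\log|I|)$.*

*Proof.* Pick a random prime $P\in[X,2X]$, where $X=2^N|I|^3$. Reduce the numbers modulo $P$ and try the targets $(t\bmod P)+iP$ for $0\le i<N$. Every solution survives. If there is none, the $2^N$ nonzero differences between $t$ and a subset sum have $O(2^N|I|)$ prime factors in total. There are $\Omega(2^N|I|^2)$ primes to choose from, so a false solution appears with probability $O(1/|I|)$. ☐

**Lemma 5.** *Given a Subset Sum instance on $N$ numbers of width $w$, one can compute in polynomial time a subset-sums ratio instance and an integer $Z=2^{w+N+O(\sqrt N\log N)}$ with the following property. The optimal ratio is at most $1+\frac1{50Z}$ if the given instance has a solution, and at least $1+\frac1{2Z}$ otherwise.*

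*Proof.* By adding $O(\sqrt N)$ zeros, assume $N=s^2$. Index the numbers as $b_{ji}$ with $0\le j,i<s$, and call $j$ the *block*. Let

$$H=2^w,\quad R=100s2^s,\quad \theta=R^{-s},\quad g_i=2^{s+2}+2^i,\quad Z=2HR^{s+1}.$$

For all $j,i$, create the two items

$$u_{ji}=HR^jg_i+b_{ji}+\theta R^j2^i,\qquad v_{ji}=HR^jg_i.$$

Add two *anchors* $Z$ and $Z+\tau$, where $\tau=t+H\sum_{j,i}R^jg_i$. Multiplying everything by $R^s$ gives integers and changes no ratio. Since $g_i\le2^{s+3}$,

$$\text{the items of blocks }0,\dots,j\text{ sum to at most }HR^{j+1}.\tag{1}$$

For $x,y\in\{-1,0,1\}^N$, we have $\sum_{j,i}(x_{ji}u_{ji}+y_{ji}v_{ji})=E+F$, where

$$E=H\sum_{j,i}R^j(x_{ji}+y_{ji})g_i+\sum_{j,i}x_{ji}b_{ji},\qquad F=\theta\sum_{j,i}R^jx_{ji}2^i.$$

Here $E$ is an integer and $|F|\le2^{s+1}/R\le1/50$. Moreover, for integers $|d_{ji}|\le3$ and $|e|<H$,

$$H\sum_{j,i}R^jd_{ji}g_i+e=0\ \Longrightarrow\ e=0\text{ and }\sum_id_{ji}=\sum_id_{ji}2^i=0\text{ for all }j.\tag{2}$$

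This holds because $|\sum_id_{ji}g_i|\le24s2^s<R$ and $|\sum_id_{ji}2^i|<2^{s+2}$.

Suppose that $x\in\{0,1\}^N$ solves the Subset Sum instance. Let one set be the anchor $Z+\tau$. Let the other consist of $Z$, the $u_{ji}$ with $x_{ji}=1$, and the $v_{ji}$ with $x_{ji}=0$. Both sums are at least $Z$ and they differ by $|F|$, so the ratio is at most $1+\frac1{50Z}$.

Now suppose that there is no solution, and consider any two disjoint nonempty sets. Let $x$ and $y$ record the positions of the $u$-items and $v$-items, with $+1$ for the first set, $-1$ for the second, and $0$ for neither.

*Exactly one set contains an anchor.* By Eq. (1), the ratio is at least $Z/(HR^s)\ge2$.

*Both sets contain an anchor.* Let the first contain $Z$. The sums differ by $E-\tau+F$. Assume that $E=\tau$, and apply Eq. (2) with $d_{ji}=x_{ji}+y_{ji}-1$ and $e=\sum x_{ji}b_{ji}-t$. For each $j$, the nonnegative integers $1-d_{ji}$ satisfy

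$$\sum_i(1-d_{ji})2^i=2^s-1,\qquad\sum_i(1-d_{ji})=s.$$

The binary expansion is the only way to write $2^s-1$ as a sum of at most $s$ powers of two, since merging two equal powers shortens a sum. Hence $d=0$. This forces $x\in\{0,1\}^N$, and $e=0$ says that $x$ is a solution, a contradiction. So the sums differ by at least $49/50$. The first sum is at most $Z+HR^s\le1.01Z$, and the ratio exceeds $1+\frac1{2Z}$.

*No anchor is used.* Let $j$ be the highest block used. We claim that $|E+F|\ge\theta R^j/2$. This is clear if $E\ne0$. If $E=0$, then Eq. (2) gives $\sum_ix_{ji}2^i=-\sum_iy_{ji}2^i$. A nonempty signed sum of distinct powers of two is nonzero, so both sides are nonzero. Hence

$$|F|\ge\theta(R^j-2^{s+1}R^{j-1})\ge\theta R^j/2.$$

By Eq. (1), the ratio is at least $1+\theta/(2HR)=1+1/Z$. ☐

**Remark** For $w\approx N$, the integers above have about $3N$ bits, yet $\log Z$ is only about $2N$. The terms $\theta R^j2^i$ are negligible when the largest elements of the two sets are the anchors. They become significant when the largest elements lie in block $j$. This dependence of the precision on the largest elements is what makes the algorithm of [3] simple, and here it saves $N$ bits.

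Running a scheme with $\epsilon=1/(4Z)$ distinguishes the two cases of Lemma 5. With Lemma 4 and repetition to reduce the error, a scheme with exponent $c$ thus solves Subset Sum in time $2^{2cN+o(N)}\mathrm{poly}(|I|)$. This proves $\sigma\le2c_2$.

For the other inequality, let $1/\epsilon\ge2$ be an integer, let OPT be the optimal ratio, and let $\ell=\lceil\log(n^3/\epsilon^2)\rceil+1$. The next lemma combines the case distinction of [3] with a pigeonhole argument as in [6].

**Lemma 6.** *Either a pair $(\{q\},\{1,\dots,p\})$ with $p<q$ is optimal, or some interval of at most $\ell$ consecutive items contains a solution of ratio at most $(1+2\epsilon)\mathrm{OPT}$.*

*Proof.* Let $p<q$ be the largest indices of the two sets in an optimal solution. If $na_p<a_q$, then the set containing $q$ has the larger sum, and $(\{q\},\{1,\dots,p\})$ is at least as good. Otherwise let $\delta=\epsilon a_p/n$ and $J=\{i\le q:a_i\ge\delta\}$.

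If $|J|\le\ell$, delete the items outside $J$ from the solution. Each set loses at most $\epsilon a_p$, which is at most an $\epsilon$-fraction of its sum. The ratio grows by a factor of at most $1/(1-\epsilon)\le1+2\epsilon$.

If $|J|>\ell$, take $\ell$ consecutive items of $J$. Their $2^\ell$ subset sums lie in $[0,n^3\delta/\epsilon]$, so two distinct subsets have sums within $\epsilon\delta$. Remove their intersection. Every item is at least $\delta>\epsilon\delta$, so neither set becomes empty, and their ratio is at most $1+\epsilon$. ☐

**Lemma 7.** *An instance with at most $\ell$ items can be $(1+\epsilon)$-approximated in time $\mathrm{poly}(|I|,\log(1/\epsilon))$, given an oracle for Subset Sum on at most $3\ell$ numbers.*

*Proof.* For rational $\rho>1$, a solution of ratio less than $\rho$ is a 0/1 solution of

$$x_i+y_i+z_i=1\ \text{ for all }i,\qquad\sum a_iy_i\le\sum a_ix_i<\rho\sum a_iy_i.$$

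It suffices to decide such systems. We can then find the least feasible multiple $\rho$ of $\epsilon$ by binary search, and fix the variables one at a time.

We remove the inequalities by the method of Nederlof et al. [15]. Each has the form $f>0$, where $f$ is an affine function with integer coefficients in $N\le3\ell$ binary variables. For an integer $j$, obtain $f_j$ from $2^jf$ by rounding down all coefficients, including the constant. Then

$$f_j\le2^jf<f_j+N+1,\qquad f_{j+1}\le2f_j+N+1.$$

We have $f_j\le0$ when $2^{-j}$ exceeds the absolute values of all coefficients. If $f>0$, then $f_j\ge1$ when $2^j\ge N+2$. By considering the first $j$ with $f_j\ge1$, we see that $f>0$ if and only if $f_j\in\{1,\dots,N+1\}$ for some $j$ between these two limits.

We are left with polynomially many systems of equations. Each becomes a single equation when its equations are added with sufficiently fast-growing multipliers. Complementing variables makes all coefficients nonnegative. ☐

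Apply Lemma 7 to every interval of between $2$ and $\ell$ items, and also try all pairs $(\{q\},\{1,\dots,p\})$. By Lemma 6, the best result is $(1+O(\epsilon))$-approximate. For any $s>\sigma$, the running time is

$$2^{3s\ell}\,\mathrm{poly}(|I|,\log(1/\epsilon))=\epsilon^{-6s}\,\mathrm{poly}(|I|,\log(1/\epsilon)).$$

Thus $c_2\le6\sigma$, and Theorem 1 is proved.

## 3 Many Sets

Theorems 2 and 3(a) come from a single reduction, which starts from the following problem.

**Distributed system** There are $h$ *sites*. Each has at most $g$ binary variables of its own and one linear equation in them. The coefficients and the right-hand side are integers of absolute value at most $2^g$. There are also *links*, which are equations $y=z$ between two distinct variables at arbitrary sites. Each variable is in at most two links. We call $g$ the *load*, and ask whether all equations can be satisfied.

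**Theorem 8.** *Fix an integer $D\ge1$. Given a distributed system with at most $Q^D$ sites and load $g$, and given $k\ge2Q^D$, one can compute in time $\mathrm{poly}(k,g)$ a $k$-subset-sums ratio instance and an integer $T\le2^{O(g)}Q^{D+17}$ with the following property. The optimal ratio is $1$ if the system is satisfiable, and at least $1+1/T$ otherwise. The hidden constants depend only on $D$.*

The proof passes from the system to a flow problem, then to a matrix problem, and finally to subsets. Let $G=\{0,\dots,Q-1\}^D$. We first recall the classical routing argument for Clos–Beneš networks [16].

**Lemma 9.** *Consider source–target pairs in $G$ such that every point is the source of at most $\lambda$ pairs and the target of at most $\lambda$ pairs. In polynomial time, one can join each pair by a walk of $2D$ steps, each changing at most one coordinate, so that at most $\lambda$ walks occupy any point at any time.*

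*Proof.* We use induction on $D$, the case $D=0$ being trivial. Form a bipartite multigraph in which each pair joins the first $D-1$ coordinates of its source to those of its target. Its degrees are at most $Q\lambda$. By König's edge-coloring theorem, it splits into $Q$ subgraphs of degree at most $\lambda$, numbered $0,\dots,Q-1$. A pair in subgraph $i$ sets its last coordinate to $i$, is routed by induction within that slice, and then moves to its target. ☐

In a *flow instance*, we are given a directed multigraph with integer arc weights $w_e$ and integer vertex demands $d_v$ that sum to zero. A solution is a set of arcs in which, at every vertex $v$, the incoming weight minus the outgoing weight equals $d_v$.

The next lemma borrows two ideas. Reusing bit positions by greedy coloring comes from [13]. Forwarding values in several hops to keep the numbers small comes from [12].

**Lemma 10.** *The distributed system reduces to a flow instance on $V=G\times\{0,1\}$ with degrees $O(g)$, with weights and demands of absolute value at most $2^{O(g)}$, and in which the ends of every arc differ in exactly one coordinate.*

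*Proof.* Place the sites at distinct points of $G$, and give the remaining points the equation $0=0$. Route the links by Lemma 9 with $\lambda=2g$. Replace each link by a chain of $2D$ links, through new variables placed along its walk. Every point now hosts $O(g)$ variables, each in at most two links. Greedily give each link $L$ a color $c(L)\in\{0,\dots,\chi-1\}$, with $\chi=O(g)$, so that links meeting a common point have different colors.

Write $u$ for $(u,0)$ and $u'$ for $(u,1)$. Let the equation at $u$ be $\sum_y\alpha_yy=\beta_u$, with $\alpha_y=0$ for new variables. Set $d_u=2^\chi\beta_u$ and $d_{u'}=-d_u$. Regard every link as an ordered pair, and create the following arcs.

- For each variable $y$ at $u$, there is an arc $u'\to u$ of weight $2^\chi\alpha_y+\sum_{L\ni y}\pm2^{c(L)}$. The sign is $+$ if $y$ is the first variable of $L$, and $-$ otherwise.
- For each link $L=(y,z)$ with $y$ at $u$ and $z$ at $v\ne u$, there are arcs $u\to v$ and $v'\to u'$ of weight $2^{c(L)}$.

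Identify each variable with the indicator of its arc, and let $x_L$ be the indicator of the arc $u\to v$ of $L$. The net inflow at $u$ minus $d_u$ is

$$2^\chi\Big(\sum_y\alpha_yy-\beta_u\Big)+\sum_{L\text{ meeting }u}2^{c(L)}\delta_L.\tag{3}$$

For $L=(y,z)$, the term $\delta_L$ is $y-z$ if both variables are at $u$, is $y-x_L$ if only $y$ is, and is $x_L-z$ if only $z$ is. The colors are distinct and $|\delta_L|\le1$, so Eq. (3) vanishes only if all its terms do. Thus a solution of the flow instance satisfies the system.

Conversely, take a solution of the system, and select both arcs of a link when its variables equal $1$. Then Eq. (3) vanishes at every $u$, and the corresponding expression at $u'$ is its negative. ☐

Call a matrix whose entries sum to zero *balanceable* if the entries within each row can be permuted so that every column sums to zero. The next lemma uses convexity to keep entries in their intended columns, in the spirit of the average-free sets used in [11].

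**Lemma 11.** *The flow instance of Lemma 10 reduces to deciding whether an $m\times k$ integer matrix with total sum zero is balanceable. Here $m=O(g)$, and the entries have absolute value at most $2^{O(g)}Q^{D+17}$.*

*Proof.* We first use vectors as entries. There is a column for each vertex of $V$, and its *position* is that vertex. The other $k-|V|$ columns have position $(0,\dots,0,2)$ and demand $0$. Write $j_f$ for coordinate $f$ of the position of column $j$, and let $\xi(j)=\sum_fj_f$.

Greedily split the arcs into matchings numbered $1,\dots,m-1$, with $m=O(g)$, so that all arcs in matching $r$ change the same coordinate $f(r)$. Let $\mu_r(j)$ be the partner of $j$ in matching $r$, or $j$ itself if it has none. For $r\ge1$, the entry $A_{r,j}$ has three parts:

1. the position of $j$, with coordinate $f(r)$ replaced by $0$;
2. the four nonleading coefficients of $P_{r,j}(X)=(X-\xi(j))^2(X-\xi(\mu_r(j)))^2$;
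3. the weight $w_e$ if $j$ is the tail of an arc $e$ in matching $r$, and $0$ otherwise.

Let $A_{0,j}=-\sum_{r\ge1}A_{r,j}-(0,0,d_j)$, so that all entries sum to zero. We may assume that row $0$ is not permuted. Permutations $\pi_r$ of the other rows then balance the matrix if and only if

$$\sum_{r\ge1}\big(A_{r,\pi_r(j)}-A_{r,j}\big)=(0,0,d_j)\quad\text{for all }j.\tag{4}$$

Given a solution of the flow instance, let $\pi_r$ swap the ends of the selected arcs in matching $r$. The two ends agree in parts 1 and 2, and part 3 records the net inflow. So Eq. (4) holds.

Conversely, assume Eq. (4). Part 1 gives $\sum_{r:f(r)\ne f}(\pi_r(j)_f-j_f)=0$ for all $j$ and $f$. Multiply by $-2j_f$ and sum over $j$. Since $\sum_jj_f^2=\sum_j\pi_r(j)_f^2$, we obtain

$$\sum_{r:f(r)\ne f}\ \sum_j\big(\pi_r(j)_f-j_f\big)^2=0.$$

So for $v=\pi_r(j)$, the positions of $j$, $v$ and $\mu_r(v)$ agree outside coordinate $f(r)$.

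Part 2 gives $\sum_rP_{r,\pi_r(j)}=\sum_rP_{r,j}$. At $X=\xi(j)$, the right side vanishes and every term on the left is nonnegative. Hence $\xi(j)\in\{\xi(v),\xi(\mu_r(v))\}$, and $j$ has the same position as $v$ or $\mu_r(v)$. For $j\in V$, this means $\pi_r(j)\in\{j,\mu_r(j)\}$. Thus, on $V$, each $\pi_r$ swaps the ends of some arcs of matching $r$. By part 3, the swapped arcs solve the flow instance.

It remains to encode the vectors as integers. For each component $i$, let $R_i$ be the sum over the rows of the largest absolute value of that component in the row. Map a vector $z$ to $\sum_iz_i\prod_{i'<i}(R_{i'}+1)$. Every possible column sum $z$ has $|z_i|\le R_i$, so it maps to zero only if $z=0$. We have $R_i=O(gQ)$ for the $D+1$ components of part 1, $R_i=O(gQ^4)$ for the four components of part 2, and $R_i\le2^{O(g)}$ for part 3. The entries are therefore bounded by $\prod_i(R_i+1)\le2^{O(g)}Q^{D+17}$. ☐

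The last lemma is the main step. It makes arbitrary disjoint sets with equal sums behave like the columns of the entire matrix.

**Lemma 12.** *Let $k\ge2$, and let $A$ be an $m\times k$ integer matrix with total sum zero and entries of absolute value at most $W$, where $W\ge1$. One can compute in polynomial time a $k$-subset-sums ratio instance and an integer $T\le2^{O(m)}W$ with the following property. The optimal ratio is $1$ if $A$ is balanceable, and at least $1+1/T$ otherwise. The hidden constant does not depend on $k$.*

*Proof.* Number the rows $0,\dots,m-1$. For each $r\ge1$, add a *helper row* $r^*$ of $k$ zeros. Each entry of these $2m-1$ rows will be an item. Place the rows at distinct leaves of a complete binary tree with $\ell$ leaves, where $\ell$ is a power of two and $2m\le\ell<4m$. Every item has the following digits, listed from least to most significant.

- There is a *counter* for each internal node, with parents preceding their children. It is $1$ if the item lies below the left child of that node, and $0$ otherwise. For a node of height $h$, its radix is $2^h+1$.
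- There is a *mark* for each $r\ge1$, with radix $5$. Mark $r$ is $+1$ on the first item of row $r$ and $-1$ on the first item of row $0$. It is $+1$ and $-1$ on the first two items of row $r^*$, and $0$ on all other items.
- The last digit is the *value*, which is the entry itself.

Let $b_i$ be the integer with the digits of item $i$, and let $P$ be the product of the radices. Since $\sum_{h\ge1}(\ell/2^h)(h+1)=3\ell$, we have $P\le2^{3\ell}5^m$. Also $|b_i|\le B:=P(W+1)$. Define

$$K=(2\ell+2)B,\qquad a_i=K+b_i,\qquad T=\ell(K+B)\le2^{O(m)}W.$$

Suppose that $A$ is balanceable, and take the balanced columns as the sets. If the first items of rows $0$ and $r$ lie in the same set, their marks $r$ cancel, and we leave row $r^*$ unused. Otherwise we give one item of row $r^*$ to each set, placing its two marked items so that they cancel these marks. Each set now has one item from every used row, and its marks and values sum to zero. So all sums are equal.

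Conversely, let $S_1,\dots,S_k$ be disjoint nonempty sets with equal sums. We show in three steps that $A$ is balanceable.

*The sets have equal size.* There are at most $k\ell$ items, so the smallest set has $c\le\ell$ items. A larger set would have sum at least $(c+1)(K-B)>c(K+B)$, which is impossible. Consequently the sums of the $b_i$ are also equal.

*The sets have equally many items below every node.* This holds for the root. Go through the internal nodes in the order of their counters. On reaching a node of height $h$, we know that the sets have equally many items below it, and that they have equal totals in every earlier counter. At most $k2^h$ items lie below the node, so each set has at most $2^h$ of them. The totals of the current counter therefore lie in $[0,2^h]$. They are congruent modulo $2^h+1$, because all earlier totals agree, and so they are equal. This proves the claim for both children.

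At the leaves, the claim says that every row is either untouched or *used*, meaning that it gives exactly one item to each set. The totals of each mark lie in $[-2,2]$, so the same congruence argument shows that they agree across the sets. Finally, the totals of the values agree as well.

*All rows of $A$ are used.* The total of mark $r$ over all sets is divisible by $k$. A helper row contributes zero to it, so it equals

$$[\text{row }r\text{ is used}]-[\text{row }0\text{ is used}].$$

Since $k\ge2$, this is zero. Hence either all rows of $A$ are used or none is. If none is, then some helper row $r^*$ is used. Mark $r$ then totals $+1$ in one set and $-1$ in another, a contradiction.

Each set thus has one entry from each row of $A$. Their values have equal totals, which add up to zero, so $A$ is balanceable.

In any solution, the smallest sum is at most $\frac1k\sum_ia_i\le T$. If $A$ is not balanceable, the largest sum exceeds it by at least $1$, and the ratio is at least $1+1/T$. ☐

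**Remark** Counting the items of each row in a digit of their own would take radix $k+1$, and would multiply the numbers by $k^{\Theta(m)}$. The tree avoids this because equality at a node bounds the counts below it. This is what lets Theorem 3(a) reach every $\beta<\min\{\alpha,1\}$.

Lemmas 10, 11 and 12 together give Theorem 8. We now apply it twice.

*Proof of Theorem 2.* By Lemma 4, consider a Subset Sum instance of width $w=N+O(\log|I|)$. Let $s=\lfloor\sqrt{k/2}\rfloor$ and $B=2^{\lceil w/s\rceil}$. Write $b_i=\sum_{j<s}b_{ij}B^j$ and $t=\sum_{j<s}t_jB^j$ in base $B$. Split the indices into groups $1,\dots,s$ of size at most $\lceil N/s\rceil$.

Create a site $(r,j)$ for each group $r$ and digit $j$. It has variables $x_{ij}$ for the indices $i$ in group $r$. It also has two registers, *in* and *out*, each a nonnegative integer given by $\lceil\log(NB+1)\rceil$ binary variables. Its equation is

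$$\mathit{in}+\sum_{i\text{ in group }r}b_{ij}x_{ij}=\begin{cases}\mathit{out}&\text{if }r<s,\\ t_j+B\cdot\mathit{out}&\text{if }r=s.\end{cases}$$

Link $x_{ij}$ to $x_{i,j+1}$. Order the sites by $j$ and then by $r$, and link the bits of each *out* to those of the next *in*. Replace the first *in* and the last *out* by $0$.

A Subset Sum solution satisfies this system by schoolbook addition, in which the carries are at most $N$ and the partial sums are at most $NB$. Conversely, multiplying the equations of digit $j$ by $B^j$ and adding all of them gives $\sum_ib_ix_{i0}=t$.

There are $s^2\le k/2$ sites, and the load is $O((N+w)/s+\log N)$. For fixed $k$, Theorem 8 with $D=1$ and $Q=s^2$ gives $T\le2^{C_0N/s}\mathrm{poly}(|I|)$, where $C_0$ is an absolute constant. A scheme with exponent $c$, run with $\epsilon=1/(2T)$, then solves Subset Sum in time $2^{cC_0N/s}\mathrm{poly}(|I|)$. Hence $c_k\ge\sigma s/C_0$, and $s\ge\sqrt{k/8}$. ☐

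*Proof of Theorem 3(a).* Take a 3-CNF formula with $M$ clauses, repeating literals so that each clause has exactly three. Create one site per clause, with a variable for each of its three occurrences and two slack variables. Its equation says that the three literal values and the two slack variables sum to $3$, where a negated occurrence $y$ has value $1-y$. Link consecutive occurrences of the same variable of the formula. This system has load $5$, and it is satisfiable exactly when the formula is.

Choose a rational $\beta'$ with $\beta<\beta'<\min\{\alpha,1\}$, and choose $D$ with $(1+17/D)\beta'<1$. Let

$$Q=\lceil M^{1/D}\rceil,\qquad 1/\epsilon=\lceil M^{1/\beta'}\rceil,\qquad k=\lceil\epsilon^{-\alpha}\rceil.$$

Then $k$ is polynomial in $M$, and $k\ge M^{\alpha/\beta'}\ge2Q^D$ for large $M$. Theorem 8 gives $T=O(M^{1+17/D})$, which is less than $1/\epsilon$ for large $M$. A scheme as in the statement would therefore decide the formula in time $2^{O(M^{\beta/\beta'})}$, contradicting SH. ☐

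## 4 Approximation Scheme

We prove Theorem 3(b) by the usual rounding and configuration method of makespan scheduling (see, e.g., [17]). We use the algorithm of Eisenbrand and Weismantel [18]. Given an integer matrix $A$ with $d$ rows, $N$ columns and entries of absolute value at most $\Delta$, it finds a nonnegative integer solution of $Ax=b$, if one exists, in time $(d\Delta)^{O(d)}\mathrm{poly}(N,\|b\|_\infty)$.

Assume that $1/\epsilon\ge8$ is a power of two. Try all pairs $\lambda\le\mu$ of powers of $1+\epsilon$ between $1$ and $(1+\epsilon)\sum_ia_i$, and return the best solution found. For one pair, the optimal sums lie in $[\lambda,\mu]$ and $\mu/\lambda\le(1+\epsilon)^2\mathrm{OPT}$. We analyze this pair, scaled so that $\lambda=1$.

Discard the items above $\mu$, and use up to $k$ items in $[1,\mu]$ as singletons. Each singleton meets at most one optimal set. So if $k'>0$ sets are still needed, there are $k'$ disjoint sets of items below $1$ with sums in $[1,\mu]$. By dropping items, their sums can be brought into $[1,\mu']$, where $\mu'=\min\{\mu,2\}$.

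Greedily glue the items below $\epsilon$ into bundles of size in $[\epsilon,2\epsilon)$, and discard a remainder smaller than $\epsilon$. To see that this does little harm, replace the small items of each of the $k'$ sets in turn by bundles, stopping before their former total is exceeded. Each set loses less than $2\epsilon$. This remains true if the bundles run out, because the total loss is then less than $\epsilon$.

Next, round each size in $[2^{-i},2^{-i+1})$ down to a multiple of $\epsilon2^{-i}$. The rounded sizes are multiples of $\epsilon^2$ and take at most $d=\epsilon^{-1}\log(1/\epsilon)$ values. There are $k'$ disjoint sets with rounded sums in $[1-3\epsilon,\mu']$. Any such sets have true sums in $[1-3\epsilon,(1+\epsilon)\mu]$, so together with the singletons they form a $(1+O(\epsilon))$-approximate solution.

We can find such sets in two ways. Dynamic programming over the vector of rounded sums has at most $(2/\epsilon^2+1)^k$ states per item. Alternatively, introduce an integer variable for every multiset of rounded sizes with an admissible sum. Such a multiset has at most $2/\epsilon$ elements, so there are at most $(d+1)^{2/\epsilon}$ of them. With slack variables, $d+1$ equations express that we choose $k'$ multisets and overuse no size. The coefficients are at most $2/\epsilon$ and the right-hand sides are at most $n$. By [18], the system is solved in time $2^{O(\epsilon^{-1}\log^2(1/\epsilon))}\mathrm{poly}(n)$. Using the faster method and scaling $\epsilon$ by a constant proves Theorem 3(b). ☐

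## 5 Conclusion

For two sets, the best exponent of $1/\epsilon$ is within a constant factor of the exponent of Subset Sum. It would be interesting to narrow the interval $[\sigma/2,6\sigma]$. For polynomially many sets, SH determines the logarithm of the running time up to a factor of $(1/\epsilon)^{o(1)}$. For fixed $k$, our bounds do not match: $c_k$ lies between $\Omega(\sigma\sqrt k)$ and $k-1$. The square root arises only when Subset Sum is written as a distributed system. Theorem 8 itself would give $c_k=\Omega(k)$ if, for every fixed $h$, systems with $h$ sites and load $g$ required randomized time $2^{\Omega(hg)}$, with a constant independent of $h$.
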